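\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Img}{\operatorname{Image}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\lel}{<^{\log}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Hg}{\mathbf{Hg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Tight Quantum EL Theorem from One Typical State}
\author{Claude}
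\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein's Quantum EL Theorem finds, in the image of an elementary $n$ qubit projection $P$ of rank above $2^m$, a state of complexity at most about $3(n-m)+\I(P;\ch)$. Here $\I(P;\ch)$ is the information that the halting sequence has about $P$. We prove, relativized to $n$, the bound $n-m+j+O(\log(j+2))$, where $j$ is the information that the halting sequence has about a single typical state in the image. The bound holds for every projection of rank at least $2^m$, computable or not, and its error term does not depend on $n$ or $m$. For elementary $P$ the number $j$ is at most $\I(P;\ch)+O(1)$, and it can be $O(1)$ while every elementary projection near $P$ has exponentially large information. We give lower bounds that match up to the constant in the logarithmic term. For $m<n$, we also show that the worst case over all projections of rank $2^m$ is $2n-m\pm O(1)$.
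\end{abstract}

\section{Introduction}

Many coding tasks in quantum information theory come down to the choice of a subspace. In Schumacher compression \cite{Schumacher95}, for example, the message is projected onto a subspace whose dimension is set by the von Neumann entropy of the source. Algorithmic Information Theory (AIT) allows one to ask about the individual states of such a subspace. We use the complexity $\Hv(\ket\phi)$ of \cite{Vitanyi01}, which charges for the classical description of an approximating state and for the loss in fidelity. We write $\Hv(P)$ for the least complexity of a state in the image of a projection $P$.

In AIT, an object is called exotic when the halting sequence $\ch$ has much information about it. By the EL Theorem \cite{EpsteinLevin11,Levin16}, a finite set of large universal probability is exotic or has a simple member. The quantum version in \cite{Epstein23} says that an elementary $n$ qubit projection $P$ of rank greater than $2^m$ satisfies, relativized to $(n,m)$,
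\begin{equation}\label{eq:old}
\Hv(P)\lel 3(n-m)+\I(P;\ch).
\end{equation}
The factor $3$ can be lowered to $1$ with a known classical theorem, as we explain in Section \ref{sec:related}. The resulting bound still charges for the information in the whole matrix $P$, and its error grows with $n-m$.

In this paper we remove both costs. Let $\J(P)$ be the median, over the states in the image of $P$, of the information that $\ch$ has about the state when it is described to precision $2^{-n}$. Let $\bmu$ be the universal semi-density matrix of \cite{Gacs01}. We show that every nonzero projection satisfies, relativized to $n$,
\begin{equation}\label{eq:new}
-\log\Tr\bmu P\;\le\;\Hv(P)\;\le\;-\log\Tr\bmu P+\J(P)+O(\log(\J(P)+2))
\end{equation}
(Theorem \ref{thm:main}). If the rank is at least $2^m$, then $-\log\Tr\bmu P\le n-m+O(1)$. The corresponding statement about sets of strings is false. The set of incompressible strings of length $n$ is large and has no simple member, yet its typical members are not exotic.

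The remaining results locate \eqref{eq:new} with respect to \eqref{eq:old} and to the best possible bound.
\begin{itemize}
\item For elementary or computable $P$, we have $\J(P)\le\I(P;\ch)+O(1)$ (Corollary \ref{cor:comp}). There are elementary projections with $\J(P)=O(1)$ such that every elementary matrix within distance $1/8$ has information at least $2^{2n-1}-O(n2^n)$ (Theorem \ref{thm:sep}).
\item Let $m<n$, let $k$ exceed a fixed constant, and relativize to $(n,m)$. Among elementary projections of rank $2^m$ with $\I(P;\ch)\le k$, the largest value of $\Hv(P)$ is $n-m+\min\{k,n\}\pm O(\log k)$. The logarithmic term in \eqref{eq:new} cannot be dropped (Corollary \ref{cor:tight}). We do not determine its constant factor.
\item For $m<n$, the largest value of $\Hv(P)$ over all projections of rank $2^m$ is $2n-m\pm O(1)$ (Theorem \ref{thm:worst}). Every nonzero projection has $\Hv(P)\lel-2\log\Tr\bmu P+\log\rank P$ (Theorem \ref{thm:two}). In rank one, these two results sharpen two theorems of \cite{Gacs01}.
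\end{itemize}

For quantum coding, \eqref{eq:new} has the following consequence, which is made precise in Section \ref{sec:compression}.\\

\noindent\textbf{Claim.} \textit{Whatever the entropy of a memoryless qubit source, a subspace that reliably carries $n$ of its signals contains a state of complexity $O(\log n)$, unless most of the states in the subspace are exotic.}

\section{Related Work}\label{sec:related}

Background on AIT can be found in \cite{LiVi08}. The EL Theorem is due to Epstein and Levin \cite{EpsteinLevin11,Levin16}, and a proof by games appears in \cite{MuShVy12}. Quantum complexities were defined in \cite{BeDaLa01,Gacs01,Vitanyi01}. G\'acs \cite{Gacs01} compared $\Hv$ with his entropy $\Hg(\ket\phi)=-\log\bra\phi\bmu\ket\phi$. He proved $\Hv\lel4\Hg$, and he found $n$ qubit states with $\Hv>2n-2\log n$ for large $n$. We obtain $\Hv\lel2\Hg$ and $\Hv\ge2n-7$, respectively.

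Apart from \cite{Epstein23}, the closest work is \cite{Epstein15}. Its Theorem 2 says that a map $f$ from a finite set of strings to the whole numbers satisfies
\[
\min_x\,\bigl(\K(x)+f(x)\bigr)\lel-\log\sum_x2^{-\K(x)-f(x)}+\I(f;\ch).
\]
Take $f(x)=\lceil-\log\bra xP\ket x\rceil$ on the basis states where this is finite. One gets $\Hv(P)\lel n-m+\I(P;\ch)$ for elementary $P$. We therefore regard this inequality, rather than \eqref{eq:old}, as the bound to improve. Theorem 4 of \cite{Epstein15} shows that $\Hv$ and $\Hg$ agree on non-exotic states, with an error that is logarithmic in the complexity of the state. Our Lemma \ref{lmm:coding} is a version of that theorem whose error depends only on the information term.

Several of our tools are borrowed. Lemma \ref{lmm:compete} is a pure state analogue of the competitive optimality of log-optimal portfolios \cite{BellCover80}. The function maximized in its proof is the one used in \cite{Ortega21}, together with subharmonicity, to prove Ball's complex plank theorem \cite{Ball01}. The dyadic division of the halting programs in Lemma \ref{lmm:coding} is standard in algorithmic statistics; see \cite[Proposition 1]{Levin16}. Theorem \ref{thm:lower} follows the idea in \cite{Gacs01} of making a random choice orthogonal to all simple states. The use of \v{S}id\'ak's inequality in Lemma \ref{lmm:complex} comes from work on vector balancing \cite{Gluskin89,Giannopoulos97}.

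\section{Conventions}

Logarithms are binary, and $\ln$ is the natural logarithm. We write $f\lea g$ for $f<g+O(1)$, and $f\gea g$ for $g\lea f$. For nonnegative $g$, we write $f\lel g$ for $f<g+O(\log(g+2))$. We often use the fact that, for $f,g\ge0$ and a constant $c$, the inequality $f-c\log(1+f)\lel g$ implies $f\lel g$.

Fix a universal prefix-free machine, with complexity function $\K$ and halting sequence $\ch$. The number of qubits is $n\ge1$, and $m$ is an integer with $0\le m\le n$. \emph{All complexities and algorithms are relativized to $n$.} Implicit constants depend only on the machine. Every proof remains valid if one relativizes to $(n,m)$, as in \cite{Epstein23}. The information that $\ch$ has about a finite object $x$ is $\I(x;\ch)=\max\{0,\K(x)-\K(x|\ch)\}$. The truncation at zero changes the usual definition by $O(1)$.

The coding theorem says that if $f\ge0$ is lower semicomputable and $\sum_xf(x)=O(1)$, then $f(x)=O(2^{-\K(x)})$. It also holds relative to $\ch$. Applied to $k\mapsto2^{-k}|\{x:\K(x)\le k\}|$, it gives the counting bound
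\begin{equation}\label{eq:count}
|\{x:\K(x)\le k\}|=O(2^{k-\K(k)}).
\end{equation}

A state is a unit vector in $\mathbb{C}^{2^n}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\one$ is the identity matrix. Projections are orthogonal. A state or matrix is elementary if its entries have rational real and imaginary parts, and we identify it with its encoding. Elementary states are dense among states, and elementary projections of a given rank are dense among projections of that rank. A probability is elementary if it has finite support and rational values. Fractions of the states of a subspace refer to the uniform measure on its unit sphere.

The universal semi-density matrix is
\[
\bmu=\sum_{\psi\text{ elementary}}2^{-\K(\psi)}\ket\psi\bra\psi .
\]
It has trace at most $1$. Basis states have $\K\lea n$, so $2^{-n}\one\le O(1)\bmu$. By \cite[Theorem 2]{Gacs01},
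\begin{equation}\label{eq:univ}
2^{-\K(\sigma)}\sigma\le O(1)\bmu\qquad\text{for every elementary density matrix }\sigma.
\end{equation}
G\'acs allows algebraic entries. This changes $\bmu$ by at most a constant factor, since $\|v-\psi\|^2\le2^{-n}$ implies $\ket v\bra v\le2\ket\psi\bra\psi+2^{1-n}\one$.

We need one form of Levin's conservation of information \cite{Levin84}, and we include its short proof.

\begin{lmm}\label{lmm:cons}
Suppose a fixed randomized algorithm, on input $a$, outputs $x$ with probability $p(x|a)$. Then $\sum_xp(x|a)2^{\I(x;\ch)}=O(2^{\I(a;\ch)})$.
\end{lmm}
\begin{proof}
By the coding theorem, $\sum_a2^{-\K(a)}p(x|a)=O(2^{-\K(x)})$. Hence the function
\[
f(a)=2^{-\K(a)}\sum_xp(x|a)2^{\K(x)-\K(x|\ch)}
\]
has sum $O(1)$. It is lower semicomputable relative to $\ch$, so $f(a)=O(2^{-\K(a|\ch)})$.
\end{proof}

\section{Quantum Projections}

We use the complexity of states from \cite{Epstein23}, and we compare it with the entropy of \cite{Gacs01}.

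\begin{dff}[Complexity of States and Projections]
For a state $\phi$, let
\[
\Hv(\phi)=\min\{\K(\psi)-\log|\braket{\psi|\phi}|^2:\psi\text{ is an elementary state}\}.
\]
For a nonzero projection $P$, let
\[
\Hv(P)=\min_{\phi\in\Img(P)}\Hv(\phi),\qquad\Hg(P)=-\log\Tr\bmu P,\qquad\G(P)=\Hv(P)-\Hg(P).
\]
The values $\Hg(\phi)$ and $\G(\phi)$ are those of the projection $\ket\phi\bra\phi$.
\end{dff}

The largest value of $|\braket{\psi|\phi}|^2$ over states $\phi\in\Img(P)$ is $\bra\psi P\ket\psi$. Thus, with $\psi$ ranging over elementary states,
\begin{equation}\label{eq:maxsum}
2^{-\Hv(P)}=\max_\psi2^{-\K(\psi)}\bra\psi P\ket\psi,\qquad
2^{-\Hg(P)}=\sum_\psi2^{-\K(\psi)}\bra\psi P\ket\psi .
\end{equation}
The maximum is attained because the sum converges. We record three immediate facts:
\begin{equation}\label{eq:basic}
0\le\G(P)\le\Hv(P),\qquad\Hg(P)\lea n-\log\rank P,\qquad|2^{-\Hv(P)}-2^{-\Hv(R)}|\le\|P-R\|.
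\end{equation}

\begin{dff}[Information of a Typical State]
For a state $\phi$, let
\[
\J(\phi)=\min\{\I(x;\ch):x\text{ is an elementary state and }\|x-\phi\|\le2^{-n}\}.
\]
For a nonzero projection $P$, let $\J(P)$ be the least integer $j$ such that at least half of the states $\phi\in\Img(P)$ have $\J(\phi)\le j$.
\end{dff}

Each set $\{\phi:\J(\phi)\le j\}$ is a countable union of closed sets, so it is measurable. The definition makes no computability assumption on $P$.

The proof of the main theorem has two parts. Lemmas \ref{lmm:compete} and \ref{lmm:coding} show that a state with a large gap $\G$ is exotic. Lemmas \ref{lmm:sub} and \ref{lmm:small} show that a typical state of $\Img(P)$ inherits the gap of $P$. We start with a single pure state that competes with all mixed states at once.

\begin{lmm}\label{lmm:compete}
From an elementary probability $Q$ on elementary states, one can compute an elementary state $\psi$ with the following property. For every matrix $\sigma\ge0$ with $\Tr\sigma\le1$ and every $t>0$,
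\[
Q\{x:\bra x\sigma\ket x\ge t|\braket{x|\psi}|^2\}\le15/t.
\]
\end{lmm}
\begin{proof}
Let $x$ range over the support of $Q$, and let $q=\min_xQ(x)$. For a vector $u$, put
\[
F(u)=\sum_xQ(x)\ln|\braket{x|u}|^2 .
\]
The function $e^F$ is computable and continuous on the unit sphere, and it vanishes only on finitely many hyperplanes. So the maximum $F^*$ of $F$ on the sphere is finite and computable from $Q$. By search, we find an elementary state $\psi$ with $F(\psi)>F^*-q/(2e)$. All the numbers $b_x=\braket{x|\psi}$ are then nonzero.

Fix $\sigma$ and $t$, and let $B$ be the set of those $x$ in the support with $\bra x\sigma\ket x\ge t|b_x|^2$. Let $\eta$ be a circularly symmetric complex Gaussian vector with covariance $(e/t)\sigma$. Homogeneity gives $F(u)\le F^*+\ln\|u\|^2$. By concavity of the logarithm,
\begin{equation}\label{eq:Fup}
\E F(\psi+\eta)\le F^*+\ln\E\|\psi+\eta\|^2\le F^*+e/t.
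\end{equation}

The law of $Z_x=\braket{x|\eta}$ is invariant under multiplication by a phase. By Jensen's formula, the average of $\ln|b+e^{i\theta}z|^2$ over $\theta$ is $\ln\max\{|b|^2,|z|^2\}$. Therefore
\[
\E\ln|b_x+Z_x|^2=\E\ln\max\{|b_x|^2,|Z_x|^2\}\ge\ln|b_x|^2+\Pr\bigl(|Z_x|^2\ge e|b_x|^2\bigr).
\]
For $x\in B$, the variable $|Z_x|^2$ is exponential with mean at least $e|b_x|^2$, so the last probability is at least $1/e$. Averaging over $Q$ gives $\E F(\psi+\eta)\ge F(\psi)+Q(B)/e$. With \eqref{eq:Fup}, this yields $Q(B)\le e^2/t+q/2$. If $B$ is nonempty then $q\le Q(B)$, and so $Q(B)\le2e^2/t<15/t$.
\end{proof}

The state $\psi$ does not depend on $\sigma$. We may therefore take $\sigma=\bmu$, although $\bmu$ is not computable.

\begin{lmm}\label{lmm:coding}
Every state $\phi$ satisfies $\G(\phi)\lel\J(\phi)$.
\end{lmm}
\begin{proof}
We first show that $\G(x)\lel\I(x;\ch)$ for elementary states $x$. Enumerate the programs that output elementary $n$ qubit states. Starting at $0$, give them consecutive half-open intervals, where a program of length $l$ gets length $2^{-l}$. Label each interval with the output of its program. The intervals fill $[0,\omega)$ for some $\omega\in(0,1]$, and the label $x$ occupies total length at least $2^{-\K(x)}$.

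Write $\omega=\sum_{k\in S}2^{-k}$, with $S$ an infinite set of positive integers. For $k\in S$, put $\omega_k=\sum_{j\in S,\,j<k}2^{-j}$. The intervals $[\omega_k,\omega_k+2^{-k})$ partition $[0,\omega)$. Let $Q_k$ be the distribution of the label of a uniform point in the interval with index $k$. The right end of this interval is less than $\omega$, so the enumeration covers it after finitely many steps. Hence $Q_k$ is an elementary probability, computable from $k$ and the $k$ bit integer $2^k\omega_k$. The state $\psi_k$ that Lemma \ref{lmm:compete} assigns to $Q_k$ thus has $\K(\psi_k)\lea k+2\log k$.

Let $g\ge0$ be an integer. If $\G(x)\ge g$, then for every $k\in S$,
\[
\bra x\bmu\ket x\ge2^{g-\Hv(x)}\ge2^{g-\K(\psi_k)}|\braket{x|\psi_k}|^2 .
\]
By Lemma \ref{lmm:compete}, $Q_k\{\G\ge g\}=O(k^22^{k-g})$. We use this bound for $k\le g$, and the bound $1$ for $k>g$:
\[
\sum_{x:\,\G(x)\ge g}2^{-\K(x)}\le\sum_{k\in S}2^{-k}Q_k\{\G\ge g\}=O\bigl((g+1)^32^{-g}\bigr).
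\]
Grouping the states by $\lfloor\G(x)\rfloor$, we see that
\[
f(x)=2^{-\K(x)}\,2^{\G(x)}\,(1+\G(x))^{-5}
\]
has sum $O(1)$. The oracle $\ch$ computes $\K$ and the real $\Tr\bmu$, and so it can bound the tails in \eqref{eq:maxsum}. Thus $\G$ and $f$ are computable relative to $\ch$. The coding theorem gives $f(x)=O(2^{-\K(x|\ch)})$. Hence $\G(x)-5\log(1+\G(x))\lea\I(x;\ch)$, and $\G(x)\lel\I(x;\ch)$.

To pass to arbitrary states, consider the norms
\[
N_1(u)=\max_\psi2^{-\K(\psi)/2}|\braket{\psi|u}|,\qquad N_2(u)=\sqrt{\bra u\bmu\ket u}.
\]
On states, $\G=2\log(N_2/N_1)$. Some coordinate of $u$ has modulus at least $2^{-n/2}\|u\|$. So there is a constant $c>0$ with $c2^{-n}\|u\|\le N_1(u)\le N_2(u)\le\|u\|$. Let $x$ be an elementary state that realizes $\J(\phi)$. For $i=1,2$,
\[
|N_i(x)-N_i(\phi)|\le2^{-n}\le c^{-1}\min\{N_i(x),N_i(\phi)\}.
\]
Therefore $\G(\phi)\lea\G(x)\lel\I(x;\ch)=\J(\phi)$.
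\end{proof}

The next lemma is needed here for $r=1$. The general case is used for the lower bound in Section \ref{sec:exotic}.

\begin{lmm}\label{lmm:sub}
Let $P$ be a projection of rank $D$, let $1\le r\le D$, and let $0<\eps<1$. Let $R$ be the projection onto a uniformly random $r$ dimensional subspace of $\Img(P)$. With probability at least $1-\eps$,
\[
\Hv(R)\ge\Hv(P)+\log D-\log s,\qquad\text{where }s=2\bigl(r+\G(P)+\ln(1/\eps)\bigr).
\]
\end{lmm}
\begin{proof}
Put $a_\psi=2^{-\K(\psi)}\bra\psi P\ket\psi$ and $v=\max_\psi a_\psi$. By \eqref{eq:maxsum}, $v=2^{-\Hv(P)}$ and $\sum_\psi a_\psi=2^{\G(P)}v$. If $a_\psi=0$ then $R\psi=0$, so fix $\psi$ with $a_\psi>0$.

The ratio $\bra\psi R\ket\psi/\bra\psi P\ket\psi$ has the law of $\beta=X/Y$, where $Y$ is a sum of $D$ independent exponential variables of mean $1$, and $X$ is the sum of the first $r$ of them. The variables $\beta$ and $Y$ are independent, and $\E Y=D$. By convexity,
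\[
\E e^{D\beta/2}\le\E e^{Y\beta/2}=\E e^{X/2}=2^r .
\]
Let $z=v/a_\psi\ge1$. Since $s\ge2$, we have $sz/2\ge s/2+z-1\ge s/2+\ln z$. Markov's inequality gives
\[
\Pr\bigl(2^{-\K(\psi)}\bra\psi R\ket\psi>sv/D\bigr)=\Pr(D\beta>sz)\le2^re^{-sz/2}\le2^re^{-s/2}a_\psi/v .
\]
The sum of these bounds over $\psi$ is $2^{r+\G(P)}e^{-s/2}\le\eps$. When none of the events occurs, $2^{-\Hv(R)}\le sv/D$.
\end{proof}

\begin{lmm}\label{lmm:small}
Let $P$ be a projection of rank $D\ge1$, and let $0<\eps<1$. All but a fraction $\eps$ of the states $\phi\in\Img(P)$ satisfy $\Hg(\phi)\le\Hg(P)+\log D+\log(11/\eps)$.
\end{lmm}
\begin{proof}
Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $P\bmu P$ on $\Img(P)$, and let $w=\sum_i\lambda_i=\Tr\bmu P$. Let $g$ be a standard complex Gaussian vector in $\Img(P)$, so that $\E\|g\|^2=D$. The variable $W=\bra g\bmu\ket g$ is a sum of independent exponential variables with means $\lambda_i$. For $y>0$,
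\[
\Pr(W\le y)\le e\,\E e^{-W/y}=e\prod_i(1+\lambda_i/y)^{-1}\le ey/w .
\]
The state $\phi=g/\|g\|$ is uniform and independent of $\|g\|$, and $\Pr(\|g\|^2\le2D)\ge1/2$. Hence, for $\delta>0$,
\[
\tfrac12\Pr\bigl(\bra\phi\bmu\ket\phi\le\delta w/D\bigr)\le\Pr(W\le2\delta w)\le2e\delta .
\]
Take $\delta=\eps/11$, and note that $4e<11$.
\end{proof}

\begin{thm}[Quantum EL Theorem from One Typical State]\label{thm:main}
Let $P$ be any nonzero $n$ qubit projection, and let $0<\eps\le1/2$. Relativized to $n$, all but a fraction $\eps$ of the states $\phi\in\Img(P)$ satisfy
\[
0\le\Hv(P)-\Hg(P)\lel\J(\phi)+\log(1/\eps).
\]
In particular, $\Hg(P)\le\Hv(P)\le\Hg(P)+\J(P)+O(\log(\J(P)+2))$.
\end{thm}
\begin{proof}
Let $D$ be the rank of $P$. Apply Lemma \ref{lmm:sub} with $r=1$, and Lemma \ref{lmm:small}, both with $\eps/2$ in place of $\eps$. All but a fraction $\eps$ of the states $\phi\in\Img(P)$ satisfy
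\begin{align*}
\Hv(\phi)&\ge\Hv(P)+\log D-1-\log\bigl(1+\G(P)+\ln(2/\eps)\bigr),\\
\Hg(\phi)&\le\Hg(P)+\log D+\log(22/\eps).
\end{align*}
When we subtract, the dimension cancels. Using $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, and then Lemma \ref{lmm:coding}, we get
\begin{align*}
\G(P)-\log(1+\G(P))&\lea\G(\phi)+\log(1/\eps)+\log(1+\ln(2/\eps))\\
&\lel\J(\phi)+\log(1/\eps).
\end{align*}
This proves the first statement. For the second, take $\eps=1/4$. At least half of the states in the image have $\J(\phi)\le\J(P)$, so one of them satisfies the first statement.
\end{proof}

In terms of rank, the theorem reads as follows. The second part shows that a very small fraction of non-exotic states already forces a simple one.

\begin{cor}\label{cor:rank}
Let $P$ be any $n$ qubit projection of rank at least $2^m$.
\begin{enumerate}
\item $\Hv(P)\le n-m+\J(P)+O(\log(\J(P)+2))$.
\item For $0<\eps\le1/2$, all but a fraction $\eps$ of the states $\phi\in\Img(P)$ satisfy
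\[
\Hv(P)\lel n-m+\J(\phi)+\log\log(1/\eps).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part 1 follows from Theorem \ref{thm:main} and \eqref{eq:basic}. For part 2, apply Lemma \ref{lmm:sub} with $r=1$, and use $\G(P)\le\Hv(P)$. All but a fraction $\eps$ of the states satisfy
\[
\Hv(P)-\log(1+\Hv(P))\lea\Hv(\phi)-m+\log\log(1/\eps).
\]
Now $\Hv(\phi)=\Hg(\phi)+\G(\phi)\lea n+\G(\phi)$, and $\G(\phi)\lel\J(\phi)$ by Lemma \ref{lmm:coding}.
\end{proof}

\begin{rmk}\label{rmk:classical}
Two features of part 1 fail for sets $A\subseteq\{0,1\}^n$ with $|A|\ge2^m$.

First, one cannot charge only for a typical member. The set $A=\{x:\K(x)\ge n-1\}$ contains at least $3/4$ of the strings of length $n$. By Lemma \ref{lmm:cons}, applied to the uniform distribution, most of its members have $\I(x;\ch)=O(1)$. None of them is simple.

Second, given $n$ alone, the error is unbounded even if $\I(A;\ch)=O(1)$. For large $n$, choose an integer $j\in[n/2,n]$ uniformly. Put $i=j-\lfloor\log n\rfloor+c$, for a large integer constant $c$, and place each string in $A$ independently with probability $2^{-i}$. With probability at least $0.9$ we have $\K(j)\gea\log n$. In that case \eqref{eq:count} leaves $O(2^j/n)$ strings of complexity at most $j$, and $A$ avoids them all with probability at least $0.9$. The events $|A|\ge2^{n-i-1}$ and $\I(A;\ch)=O(1)$ also have probability at least $0.9$, by Chebyshev's inequality and Lemma \ref{lmm:cons}. When all these events occur, $m=n-i-1$ gives $\min_{x\in A}\K(x)\gea n-m+\log n$.
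\end{rmk}

\subsection{Computable Projections}

A program computes a projection $P$ if it produces approximations of $P$ to any requested accuracy. Following \cite{Epstein23}, for computable $P$ we let $\I(P;\ch)$ be the least value of $\I(p;\ch)$ over such programs $p$. For a projection that is given as elementary, $\I(P;\ch)$ refers to its encoding. The next corollary holds under both readings, so it strengthens Theorem 1 and Corollary 1 of \cite{Epstein23}.

\begin{cor}\label{cor:comp}
Let $P$ be an elementary or computable $n$ qubit projection of rank at least $2^m$. Then $\J(P)\lea\I(P;\ch)$, and
\[
\Hv(P)\le n-m+\I(P;\ch)+O(\log(\I(P;\ch)+2)).
\]
\end{cor}
\begin{proof}
Let $a$ be the encoding or program that realizes $\I(P;\ch)$. On input $a$, a randomized algorithm generates the digits of a standard complex Gaussian vector $g$. Almost surely $Pg\ne0$, and $\phi=Pg/\|Pg\|$ is a uniform state in $\Img(P)$. The algorithm approximates $\phi$ until it can output an elementary state $x$ with $\|x-\phi\|<2^{-n}$. Then $\J(\phi)\le\I(x;\ch)$, so Lemma \ref{lmm:cons} gives $\E2^{\J(\phi)}=O(2^{\I(a;\ch)})$. By Markov's inequality, $\J(P)\lea\I(a;\ch)$. Now apply Corollary \ref{cor:rank}.
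\end{proof}

The quantity $\J(P)$ can be far smaller than $\I(P;\ch)$, and rounding the matrix $P$ does not close the difference.

\begin{thm}\label{thm:sep}
For each $n$ there is an elementary projection $P$ of rank $2^{n-1}$ with $\J(P)=O(1)$, such that every elementary matrix $P'$ with $\|P'-P\|<1/8$ has $\I(P';\ch)\ge2^{2n-1}-O(n2^n)$.
\end{thm}
\begin{proof}
Let $M=2^{n-1}$ and $L=2M^2=2^{2n-1}$. Take a maximal family of elementary $M\times M$ matrices of norm less than $1$ with pairwise distances greater than $1/2$. The family is finite, and the closed balls of radius $1/2$ around its members cover the unit ball. The real dimension is $L$, so comparing volumes shows that there are at least $2^L$ members. Hence a search finds matrices $A_y$, for $y\in\{0,1\}^L$, with these norms and distances.

Let $P_y$ be the projection onto the graph $\{(u,A_yu):u\in\mathbb{C}^M\}$. It is elementary of rank $M$. For $y\ne z$, choose a unit vector $u$ with $\|(A_y-A_z)u\|>1/2$, and put $v=(u,A_yu)$. The map $(a,b)\mapsto b-A_za$ has norm at most $\sqrt2$ and vanishes on $\Img(P_z)$. So
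\[
\|(P_y-P_z)v\|=\|v-P_zv\|>\frac1{2\sqrt2}.
\]
Since $\|v\|\le\sqrt2$, we get $\|P_y-P_z\|>1/4$. Thus $y$ is computable from any elementary $P'$ with $\|P'-P_y\|<1/8$. By Lemma \ref{lmm:cons}, such a $P'$ has $\I(P';\ch)\gea\I(y;\ch)$. It remains to find $y$ with $\I(y;\ch)$ large and $\J(P_y)=O(1)$.

Compute from $n$ an integer $\ell=O(n2^n)$ and a set $X$ of at most $2^\ell$ elementary states such that every state is within $2^{-n-1}$ of $X$. As in Corollary \ref{cor:comp}, a randomized algorithm on input $y$ samples a uniform state $\phi\in\Img(P_y)$ and outputs some $x\in X$ with $\|x-\phi\|<2^{-n}$. It halts almost surely, so its output probabilities $p(x|y)$ are computable. Put $p(x)=2^{-L}\sum_yp(x|y)$.

Let $T=2^{3\ell}$. We claim that some tuple $(y_1,\dots,y_T)$ satisfies
\[
\frac1T\sum_{i=1}^Tp(x|y_i)<p(x)+2^{-\ell}\quad\text{for all }x\in X,\qquad
\K(y_i)\ge L-3\ell-1\quad\text{for all }i .
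\]
Choose the tuple uniformly. By Chebyshev's inequality, the first condition fails with probability at most $2^\ell\cdot2^{2\ell}/(4T)=1/4$. By counting programs, the second fails with probability at most $T2^{-3\ell-1}=1/2$. This proves the claim.

Both conditions are decidable with $\ch$. For the first tuple that satisfies them, we therefore have $\K(y_i|\ch)\lea3\ell$, and so $\I(y_i;\ch)\gea L-6\ell$ for all $i$. On the other hand,
\[
\frac1T\sum_{i=1}^T\sum_{x\in X}p(x|y_i)2^{\I(x;\ch)}\le\sum_{x\in X}\bigl(p(x)+2^{-\ell}\bigr)2^{\I(x;\ch)}=O(1).
\]
The last step is Lemma \ref{lmm:cons}, since $p$ and the uniform distribution on $X$ can be sampled with empty input. So for some $i$, a uniform state $\phi\in\Img(P_{y_i})$ has $\E2^{\J(\phi)}=O(1)$. Take $P=P_{y_i}$.
\end{proof}

For these projections, Corollary \ref{cor:rank} gives $\Hv(P)=O(1)$. For large $n$, a bound that includes the term $\I(P';\ch)$ for a nearby $P'$ is weaker than the trivial bound $2n+O(1)$.

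\subsection{Exotic Projections}\label{sec:exotic}

We now show that the terms $n-m$ and $\I(P;\ch)$ are needed simultaneously, each with coefficient $1$. Since $\J(P)\lea\I(P;\ch)$, the same examples apply to Corollary \ref{cor:rank} and Theorem \ref{thm:main}.

\begin{thm}\label{thm:lower}
Let $0\le m<n$ and $1\le k<n$ be integers. Relativized to $(n,m)$, there is an elementary projection $P$ of rank $2^m$ with
\[
\I(P;\ch)\lea k-\K(k|\ch)\qquad\text{and}\qquad\Hv(P)\gea n-m+k-\log(1+k2^{-m}).
\]
\end{thm}
\begin{proof}
Let $A$ be the set of elementary states with $\K\le k$, and let $a=(k,A)$. By \eqref{eq:count}, the number $|A|$ can be written with exactly $k-\K(k)+c$ bits, for a constant $c$. A shortest program for $k$, followed by these bits, determines $a$: one enumerates $A$ until $|A|$ members have appeared. So $\K(a)\lea k$, and $\I(a;\ch)\lea k-\K(k|\ch)$.

Let $P_0$ project onto the orthogonal complement of $A$. Since $|A|\le2^k$, the rank of $P_0$ is at least $2^{n-1}$. Put $h=\Hv(P_0)$. By \eqref{eq:maxsum} and \eqref{eq:basic}, we have $h\ge k$ and $\G(P_0)\le h$. Let $R$ project onto a uniformly random $2^m$ dimensional subspace of $\Img(P_0)$. By Lemma \ref{lmm:sub}, with probability at least $3/4$,
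\[
\Hv(R)\ge n-2+h-\log(2^m+h+2)\gea n-m+k-\log(1+k2^{-m}).
\]
The second step holds because the middle expression increases with $h$.

On input $a$, a randomized algorithm samples $R$, by applying $P_0$ to $2^m$ Gaussian vectors, and outputs an elementary projection $P$ of rank $2^m$ with $\|P-R\|\le4^{-n}$. Since $n-m+k\le2n$, the last inequality in \eqref{eq:basic} transfers the lower bound from $R$ to $P$ with a loss of $O(1)$. By Lemma \ref{lmm:cons} and Markov's inequality, $\I(P;\ch)\lea\I(a;\ch)$ with probability at least $3/4$. So some outcome has both properties.
\end{proof}

Once the information reaches $n$, the worst case stops growing. To find its value up to a constant, we use \v{S}id\'ak's inequality \cite{Sidak67}: centered, jointly Gaussian real variables $Z_i$ satisfy
\[
\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i).
\]
It extends from finite to countable families by taking limits.

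\begin{lmm}\label{lmm:complex}
Every subspace of dimension $D\ge1$ contains a state $\phi$ with $\Hv(\phi)\ge2\log D-7$.
\end{lmm}
\begin{proof}
A centered real Gaussian variable $Z$ of variance at most $1$ satisfies $\Pr(|Z|\le t)\ge e^{-4/t^2}$ for all $t>0$. It suffices to check this for variance $1$. If $t\ge\sqrt2$, Chebyshev's inequality gives the lower bound $1-t^{-2}\ge e^{-2/t^2}$. If $t\le\sqrt2$, the probability is at least $2t/(e\sqrt{2\pi})\ge t/4$, while $e^{-4/t^2}\le t^2/(4e)\le t/4$.

View the subspace as $\mathbb{R}^{2D}$, and let $g$ be a standard real Gaussian vector in it. For each elementary state $\psi$, put $t_\psi=(64\cdot2^{\K(\psi)}/D)^{1/2}$. The real and imaginary parts of $\braket{\psi|g}$ have variance at most $1$. By \v{S}id\'ak's inequality, the probability that both have modulus at most $t_\psi$, for all $\psi$ at once, is at least
\[
\exp\Bigl(-8\sum_\psi t_\psi^{-2}\Bigr)\ge e^{-D/8}.
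\]
On the other hand,
\[
\Pr(\|g\|^2\le D)\le e^{D/2}\,\E e^{-\|g\|^2/2}=e^{D/2}2^{-D}<e^{-D/8}.
\]
So some $g$ has $\|g\|^2>D$ and $|\braket{\psi|g}|^2\le2t_\psi^2$ for all $\psi$. The state $\phi=g/\|g\|$ then satisfies $2^{-\K(\psi)}|\braket{\psi|\phi}|^2\le128/D^2$ for all $\psi$.
\end{proof}

\begin{thm}\label{thm:worst}
Let $0\le m<n$. Every projection of rank at least $2^m$ has $\Hv(P)\lea2n-m$. Some elementary projection of rank $2^m$ has $\Hv(P)\ge2n-m-10$.
\end{thm}
\begin{proof}
If $\Tr P\ge2^m$, then some basis state $x$ has $\bra xP\ket x\ge2^{m-n}$. Since $\K(x)\lea n$, the upper bound follows from \eqref{eq:maxsum}.

For the lower bound, choose states $\phi_1,\dots,\phi_{2^m}$ in turn. Each is given by Lemma \ref{lmm:complex}, applied to the orthogonal complement of the earlier ones. These complements have dimension at least $2^{n-1}$, so $\Hv(\phi_i)\ge2n-9$. By \eqref{eq:maxsum}, the projection $R=\sum_i\ket{\phi_i}\bra{\phi_i}$ satisfies
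\[
2^{-\Hv(R)}\le\sum_i2^{-\Hv(\phi_i)}\le2^{m-2n+9}.
\]
Take an elementary projection $P$ of the same rank with $\|P-R\|\le4^{-n}$, and apply \eqref{eq:basic}.
\end{proof}

\begin{cor}\label{cor:tight}
Let $0\le m<n$, and relativize to $(n,m)$.
\begin{enumerate}
\item For every integer $k$ above a fixed constant, the supremum of $\Hv(P)$ over elementary projections of rank $2^m$ with $\I(P;\ch)\le k$ is $n-m+\min\{k,n\}\pm O(\log k)$.
\item If $m\ge\log n$, then some elementary projection of rank $2^m$ has $\I(P;\ch)\lea n$ and
\[
\Hv(P)\gea n-m+\I(P;\ch)+\log n .
\]
\end{enumerate}
\end{cor}
\begin{proof}
For $n=1$ every value of $\Hv$ is $O(1)$, and a coordinate projection has $\I(P;\ch)=O(1)$. So assume $n\ge2$. In part 1, the upper bound follows from Corollary \ref{cor:comp} and Theorem \ref{thm:worst}. The lower bound is Theorem \ref{thm:lower} with parameter $\min\{k-c,n-1\}$, for a large constant $c$. For part 2, Kraft's inequality gives some $k\in\{1,\dots,n-1\}$ with $\K(k|\ch)\ge\log(n-1)$. Apply Theorem \ref{thm:lower} to this $k$, noting that $k2^{-m}\le1$.
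\end{proof}

By part 2, the error terms in Corollary \ref{cor:comp} and in \eqref{eq:new} have the right order. Our last bound has no information term, and it takes the weight $\Tr\bmu P$ into account.

\begin{thm}\label{thm:two}
Every nonzero projection satisfies $\Hv(P)\lel2\Hg(P)+\log\rank P$. In particular, $\Hv(\phi)\lel2\Hg(\phi)$ for every state $\phi$, and the factor $2$ cannot be lowered.
\end{thm}
\begin{proof}
Let $D=\rank P$, $w=\Tr\bmu P$, $k=\lceil\log(2D/w)\rceil$, and $\delta=2^{-k}$. Write $\bmu$ as the limit of a computable sequence $0=\mu_0\le\mu_1\le\cdots$ of elementary matrices. The following procedure depends only on $k$, and it uses exact arithmetic with algebraic numbers. Start with the matrix $A=0$. At stage $t\ge1$, add $\mu_t-\mu_{t-1}$ to $A$. Then, as long as $A$ has an eigenvalue that is at least $\delta$, list a unit eigenvector $v$ for it and subtract $\delta\ket v\bra v$ from $A$.

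The matrix $A$ stays positive semidefinite, and each subtraction lowers its trace by $\delta$. So at most $2^k$ vectors $v_1,v_2,\dots$ are ever listed. Each stage ends with $A\le\delta\one$, and therefore
\[
\bmu\le\delta\one+\delta\sum_i\ket{v_i}\bra{v_i}.
\]
Take the trace against $P$. Since $\delta D\le w/2$, some $i$ has $\|Pv_i\|^2\ge w/2\ge\delta$. From $k$ and $i$, compute an elementary state $\psi$ within $\sqrt\delta/2$ of $v_i$. Then $\K(\psi)\lea k+2\log k$ and $\|P\psi\|^2\ge w/8$. So $\Hv(P)\lea k+2\log k+\Hg(P)$, where $k\le\Hg(P)+\log D+2$. This proves the bound.

By Lemma \ref{lmm:complex}, some state has $\Hv(\phi)\ge2n-7$, while every state has $\Hg(\phi)\lea n$. So the factor $2$ is optimal.
\end{proof}

\section{Quantum Data Compression}\label{sec:compression}

Suppose a memoryless source emits qubits with average density matrix $\rho$. To compress a block of $n$ signals, Alice measures it with a projection $P$ and its complement, and she sends Bob the part that falls in $\Img(P)$. The measurement succeeds with probability $\Tr\rho^{\otimes n}P$. Schumacher \cite{Schumacher95} showed that this probability can tend to $1$ with $\rank P=2^{nS(\rho)+o(n)}$, where $S$ is the von Neumann entropy. At this rank, the leading term of \eqref{eq:old} is $3n(1-S(\rho))$, which is linear in $n$ unless the entropy is maximal. Theorem \ref{thm:main} uses the weight of $P$ instead of its rank, and the entropy drops out.

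\begin{cor}\label{cor:source}
Let $\rho$ be any one qubit density matrix, and let $P$ be any $n$ qubit projection with $\Tr\rho^{\otimes n}P\ge1/2$. Then
\[
\Hv(P)\le\J(P)+O(\log(\J(P)+2))+O(\log(n+1)).
\]
If $\rho$ is elementary, the last term can be replaced by $\K(\rho)$.
\end{cor}
\begin{proof}
By Theorem \ref{thm:main}, it suffices to bound $\Hg(P)$. If $\rho$ is elementary, then \eqref{eq:univ}, applied to $\rho^{\otimes n}$, gives $\Hg(P)\lea\K(\rho)$. In general, choose an elementary density matrix $\rho'$ of complexity $O(\log(n+1))$ with $\|\rho-\rho'\|\le1/n$. Then $\sigma=(\rho'+\one/n)/(1+2/n)$ is an elementary one qubit density matrix, and $\rho\le(1+2/n)\sigma$. Hence $\rho^{\otimes n}\le e^2\sigma^{\otimes n}$, and \eqref{eq:univ} gives $\Hg(P)\lea\K(\sigma)=O(\log(n+1))$.
\end{proof}

\begin{quote}
\textit{For a fixed elementary qubit source, reliable code spaces with bounded $\J(P)$ contain states of bounded complexity given $n$, at every block length $n$. If the code spaces contain no such states, then most of their states are individually exotic.}
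\end{quote}

\end{document}
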